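# PAC-Bayesian Domain Adaptation along Arbitrarily Long Linear Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Domain Adaptation* (DA) asks for a classifier that is accurate on a target distribution when labels are available only on a source distribution. The classical guarantee [1] contains a term that depends on the target labels. So does the PAC-Bayesian guarantee of Germain, Habrard, Laviolette and Morvant [2], who asked for assumptions that control this term. When the source drifts gradually to the target, self-training avoids it, but its error can grow exponentially along the drift [3]. We prove that gradient descent on the unlabeled disagreement of a Gibbs classifier follows *every* sufficiently slow linear drift, at a cost polynomial in the length of the drift. The source distribution and the hypothesis class are arbitrary, and only the source needs a margin. We show that (a) along rotations, the risk increases by at most a constant times the *source* disagreement multiplied by the number of margin widths traveled, (b) a polynomial guarantee persists along general invertible linear maps, even when they distort the data exponentially and destroy the margin, and (c) the bound in (a) is optimal up to a constant, for all learners and all path lengths.

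## Preliminaries

**Domain Adaptation.** Inputs lie in $\mathbb R^d$ and labels in a finite set $Y$. The source domain $P_S$ and the target domain $P_T$ are distributions on $\mathbb R^d\times Y$. The source marginal $D_S$ is supported in the unit ball. We write $R_P$ for the 0-1 risk on a domain $P$. For matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ are the operator, Frobenius and nuclear norms, and $M^{\dagger/2}$ is the square root of the pseudo-inverse.

Ben-David et al. [1] bound the target risk by the source risk, a divergence between the marginals, and the error of the best joint hypothesis. For a Gibbs classifier $G_\rho$, the counterpart in [2] is

$$R_{P_T}(G_\rho)\le R_{P_S}(G_\rho)+\mathrm{dis}_\rho(D_S,D_T)+\lambda_\rho .\tag{1}$$

Here $\mathrm{dis}_\rho$ is the difference between the average disagreements of two voters on the target and on the source. The algorithm DA-PBGD of [2] runs gradient descent on a bound for the first two terms. On a rotated two-moons problem it succeeds up to $40^\circ$ and fails at $50^\circ$. The term $\lambda_\rho$ cannot be estimated without target labels, and later refinements retain such a term [4].

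**Gradual Domain Adaptation.** A large rotation cannot be undone from its endpoints alone. If the source consists of two equally likely antipodal points with opposite labels, a half-turn exchanges the labels and preserves the marginal. In gradual DA the learner therefore also receives unlabeled samples from intermediate domains $P_S=P_0,P_1,\dots,P_N=P_T$.

Kumar, Ma and Liang [3] assume that every domain has a linear separator of margin $\gamma$, and that points move by at most $\Delta<\gamma$ at each step. With $n$ points per domain, their bound for self-training is $e^{O(N)}(\text{initial loss}+\tilde O(1/(\gamma\sqrt n)))$, and they show that the exponential growth occurs. For a path of length $L=NΔ$, this guarantee needs $n$ exponential in $L/\gamma$. The bounds of [5, 6] are linear in $N$, but they add the path length times the Lipschitz constant of the loss. For a margin loss they are vacuous once $L\gtrsim\gamma$. Error propagation has been removed for special families of distributions, such as Gaussian mixtures and expandable distributions [3, 7].

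We restrict the drift instead of the distribution. Relating tasks by a family of transformations goes back to [8], and adapting by making predictions confident on unlabeled data is the idea of entropy minimization [9, 10]. To our knowledge, no distribution-free polynomial-time guarantee was known for long drifts, even for rotations of linearly separable data.

**PAC-Bayesian Learning of Smoothed Classifiers.** Let $\mathcal H$ be any set of measurable maps $\mathbb R^d\to Y$, let $\rho$ be a posterior on $\mathcal H$, and let $\sigma\in(0,1]$. The *$\sigma$-smoothed Gibbs classifier* $G$ draws $h\sim\rho$ and $g\sim\mathcal N(0,I)$, then predicts $h(x+\sigma g)$, as in randomized smoothing [11]. Put

$$p(x,y)=\Pr[G(x)=y],\qquad \psi(x)=1-\sum_{y}p(x,y)^2,\qquad \mathrm{dis}_S(G)=\mathbf E_{x\sim D_S}\,\psi(x).$$

Thus $\psi(x)$ is the probability that two independent predictions at $x$ differ. If they differ, one of them is wrong, so $\mathrm{dis}_S(G)\le 2R_{P_S}(G)$.

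The scale $\sigma$ plays the role of a margin. For the single hypothesis $\mathrm{sgn}(w\cdot x)$ and $\sigma=1/\|w\|$, we obtain a classifier $G_w$ with

$$1-p(x,y)=\Phi(y\,w\cdot x),\qquad \psi(x)=\Phi_{\rm dis}(w\cdot x),$$

where $\Phi$ is the Gaussian upper tail and $\Phi_{\rm dis}(a)=2\Phi(a)\Phi(-a)$. On the unit sphere, this is exactly the Gibbs classifier with posterior $\mathcal N(w,I)$ used in [2]. The ball reduces to the sphere by appending the coordinate $\sqrt{1-\|x\|^2}$.

**Theorem 1** (see [12]). *Fix a $\{0,1\}$-valued loss, a prior $\pi$ and $\delta\in(0,1]$. With probability at least $1-\delta$ over $m$ i.i.d. examples, the empirical and expected losses $\hat R(\rho)$ and $R(\rho)$ of every posterior $\rho$ satisfy*

$$\mathrm{kl}\big(\hat R(\rho)\,\|\,R(\rho)\big)\le \tfrac1m\Big[\mathrm{KL}(\rho\|\pi)+\ln\tfrac{m+1}{\delta}\Big],$$

*where $\mathrm{kl}$ is the Kullback-Leibler divergence between Bernoulli laws.*

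## PAC-Bayesian Learning along a Drift

**DA Bounds for the Gibbs Classifier.** In a *path* of $N$ steps, $P_t$ is the law of $(\tau_t(x),y)$ for $(x,y)\sim P_S$, and $\tau_0$ is the identity. We consider two kinds of paths with step $\Delta$ and length $L=N\Delta$.

- The path is *rigid* if there are orthogonal matrices $U_0=I,U_1,\dots,U_N$ with $\|U_t-U_{t-1}\|\le\Delta$, such that $\|\tau_t(x)-U_tx\|\le\Delta$ and $\|\tau_t(x)\|\le1$. Exact rotations $\tau_t=U_t$ are the main example.
- The path is *linear* if $\tau_t(x)=A_tx$, where the $A_t$ are invertible and $\|A_tA_{t-1}^{-1}-I\|\le\Delta$. Affine drifts are covered by appending a constant coordinate and rescaling.

The learner knows $\Delta$ but not the maps. It receives independent unlabeled samples from each domain, so it cannot follow individual points. Expectations below are over these samples and the learner's randomness. Running times count draws from $\rho$, evaluations of hypotheses, Gaussian draws and standard matrix operations in real arithmetic.

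**Theorem 2** (rigid paths). *Let $G$ be any $\sigma$-smoothed Gibbs classifier, and let $b\in(0,1]$ satisfy $b\ge\mathrm{dis}_S(G)$. Put $K=L/\sigma$ and $\Lambda=\ln(e/b)$, and suppose that*

$$N\ge1200\,K^2\Lambda,\qquad n\ge1200\,d^2K^2\Lambda/b .$$

*On every rigid path, the descent described below, run with $n$ unlabeled points per domain, returns orthogonal matrices $Q_t$ such that, for all $t\le N$,*

$$\mathbf E\,R_{P_t}(G\circ Q_t)\ \le\ R_{P_S}(G)+100\,(1+K)\,b.\tag{2}$$

*For a linear classifier $G_w$, the factor $d^2$ can be dropped.*

The last two terms of (1) are thus replaced by a quantity that can be measured on the unlabeled source, before the drift starts.

Along a linear path, the condition number of $A_t$ can be exponential in $L$, and the margin can become exponentially small. This does not affect the cost of adaptation.

**Theorem 3** (linear paths). *Suppose that the source inputs have $\ell$-bit coordinates, that is, they lie in $2^{-\ell}\mathbb Z^d$. Let $G$, $b\le\frac12$ and $\Lambda$ be as above, and let $\varepsilon\in(0,\frac12]$. Put*

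$$\beta_0=c_0\,d^2\big(\ell+\ln\tfrac d\varepsilon\big)/\varepsilon,\qquad K'=10\sqrt{d\beta_0}\;L/\sigma,$$

*where $c_0$ is a large absolute constant. If $N\ge1200K'^2\Lambda$, there is an algorithm that, on every linear path, returns classifiers $G_t$ with*

$$\mathbf E\,R_{P_t}(G_t)\ \le\ R_{P_S}(G)+200\,(1+K')\,b+5\varepsilon\qquad\text{for all }t\le N.$$

*Its sample size and running time are polynomial in $d,\ell,N,1/\Delta,1/b$ and $1/\varepsilon$.*

The product $Kb$ in (2) is unavoidable, however long the path.

**Theorem 4** (lower bound). *Let $0<b\le\sigma\le1/(16\Lambda)$ with $b\le1$, and let $L>0$ and $N\ge1$. There are a source in dimension $O(\Lambda)$, a $\sigma$-smoothed classifier with $R_{P_S}(G)\le b/2$ and $\mathrm{dis}_S(G)\le b$, and two rigid paths of length $L$ with the following property. Every learner, even one that knows $P_S$ and all the marginals exactly, has expected target risk at least*

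$$\tfrac12\min\big\{1,\ Kb/(16\pi)\big\}$$

*on one of the two paths.*

**PAC-Bayesian Bounds for Gradual Domain Adaptation.** Both source quantities in (2) can be certified from the source sample.

**Corollary 1.** *Fix $\pi$, $\sigma$ and $\delta$. For a posterior $\rho$, let $\hat R$ and $\widehat{\rm dis}$ be the empirical risk and disagreement of $G$ on $m$ source examples. Let $r$ and $b$ be the largest numbers in $[0,1]$ such that*

$$\mathrm{kl}(\hat R\,\|\,r)\le\frac{\mathrm{KL}(\rho\|\pi)+\ln\frac{2(m+1)}\delta}{m},\qquad \mathrm{kl}(\widehat{\rm dis}\,\|\,b)\le\frac{2\,\mathrm{KL}(\rho\|\pi)+\ln\frac{2(m+1)}\delta}{m}.$$

*With probability at least $1-\delta$, for all $\rho$ and all rigid paths with $N,n$ as in Theorem 2, we have $\mathbf E\,R_{P_T}(G\circ Q_N)\le r+100(1+K)b$.*

*Proof.* Apply Theorem 1 to the hypotheses $x\mapsto h(x+\sigma g)$, with prior $\pi\otimes\mathcal N(0,I)$. Apply it again to pairs of such hypotheses with the disagreement loss, which doubles the KL term as in [2, 13]. Conclude by a union bound and Theorem 2. ∎

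**Corollary 2.** *Suppose that $P_S$ is linearly separable with margin $\gamma$, and let $L\ge\gamma$. On rigid paths, expected target risk $\varepsilon$ is attained in polynomial time, in any dimension, once*

$$m\ge\tilde O\Big(\frac{L}{\gamma^3\varepsilon}\Big),\qquad N\ge\tilde O\Big(\frac{L^2}{\gamma^2}\Big),\qquad n\ge\tilde O\Big(\frac{L^3}{\gamma^3\varepsilon}\Big).$$

*On linear paths with an $\ell$-bit source, the same holds with bounds polynomial in $d,\ell,L,1/\gamma$ and $1/\varepsilon$.*

*Proof.* Compute a unit vector with margin $\gamma$ on the sample, and multiply it by $\sqrt{2\ln m}/\gamma$ to obtain $w$. The empirical risk of $G_w$ is at most $1/m$, and $\mathrm{KL}(\mathcal N(w,I)\|\mathcal N(0,I))=\gamma^{-2}\ln m$. Use Theorem 1 with $\delta=\varepsilon$, and the inequality $\mathrm{kl}(a\|r)\ge(r-a)^2/(2r)$ for $r\ge a$. With probability at least $1-\varepsilon$ we get $2R_{P_S}(G_w)\le b$, for a deterministic $b=\Theta((\gamma^{-2}\ln m+\ln\frac1\varepsilon)/m)$. Choose $m$ so that $(1+K)b\le\varepsilon$, respectively $(1+K')b\le\varepsilon$. Apply Theorem 2 or 3, and rescale $\varepsilon$. ∎

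**Designing the Algorithm.** The classifier $G$ stays fixed, and we learn a rotation of its input. Start from $Q_0=I$. At time $t$, given unlabeled points $x_1,\dots,x_n$ from $P_t$, do the following.

1. Put $z_i=Q_{t-1}x_i$. Draw independent $h_i,h_i'\sim\rho$ and $g_i,g_i'\sim\mathcal N(0,I)$, and estimate the gradient of the disagreement by
$$\hat\Gamma_t=\frac1{n\sigma}\sum_{i=1}^n I\big(h_i(z_i+\sigma g_i)\ne h_i'(z_i+\sigma g_i')\big)\,(g_i+g_i')\,z_i^\top .$$
2. With $S=\hat\Gamma_t-\hat\Gamma_t^\top$, put $\Omega_t=-\Delta\,S(S^\top S)^{\dagger/2}$. This matrix minimizes $\langle\hat\Gamma_t,\Omega\rangle$ among skew-symmetric $\Omega$ with $\|\Omega\|\le\Delta$.
3. Put $Q_t=e^{\Omega_t}Q_{t-1}$.

For $G_w$ we use the exact expression $\hat\Gamma_t=\frac1n\sum_i\Phi_{\rm dis}'(w\cdot z_i)\,wz_i^\top$ instead. The update then turns the weight vector $Q_{t-1}^\top w$ by the angle $\Delta$, against the gradient of the empirical disagreement. It is a normalized gradient step on the target term of DA-PBGD, and only the weight vector needs to be stored.

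The disagreement is not convex, and $Q_t$ need not stay close to $U_t^{-1}$. The analysis rests on two other facts. First, undoing the latest drift is one of the available moves, so the best move keeps the disagreement from increasing, to first order. Second, a point can become misclassified only by crossing the region where the voters disagree. To prevent the remaining errors from compounding, we bound each of them by a multiple of the disagreement itself.

Put $q=\psi+b$ and $\alpha=\sqrt{12\Lambda}/\sigma\ge\sqrt{12}$. Define the surrogate loss

$$\theta(x,y)=\min\{1,\max\{0,\,3-4p(x,y)\}\}.$$

**Lemma 1.** *Let $\chi=I(h(x+\sigma g)\ne h'(x+\sigma g'))$, with independent draws. Then:*

*(i) $\nabla\psi(x)=\mathbf E[\chi(g+g')]/\sigma$ and $\mathbf E[\chi\|g+g'\|^2]/\sigma^2\le d\alpha^2q(x)$.*

*(ii) $\|\nabla\psi\|^2\le\alpha^2\psi q$ and $\|\nabla^2\psi\|\le\alpha^2q$.*

*(iii) If $\alpha\|x'-x\|\le1$, then $q(x')\le e\,q(x)$ and $|\theta(x',y)-\theta(x,y)|\le12\,\|x'-x\|\,q(x)/\sigma$.*

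*(iv) $|\theta(x,y)-(1-p(x,y))|\le\psi(x)$.*

*Proof.* Fix a unit vector $v$, and let $\xi=v\cdot(g+g')/\sqrt2\sim\mathcal N(0,1)$. Shifting the two Gaussians gives $\psi(x+sv)=\mathbf E[\chi e^{a\xi-a^2/2}]$ with $a=\sqrt2s/\sigma$. Hence

$$\partial_v\psi=\tfrac{\sqrt2}{\sigma}\,\mathbf E[\chi\xi],\qquad\partial_v^2\psi=\tfrac2{\sigma^2}\,\mathbf E[\chi(\xi^2-1)].$$

The inequality $u\le e^u$ gives $\xi^2\le4\ln(1/b)+4be^{\xi^2/4}$. Since $\mathbf Ee^{\xi^2/4}=\sqrt2$,

$$\mathbf E[\chi(1+\xi^2)]\le\big(1+4\ln\tfrac1b\big)\psi+4\sqrt2\,b\le6\Lambda q .$$

Summing over an orthonormal basis proves (i). The same inequality bounds the Hessian and, with Cauchy-Schwarz, the gradient. This proves (ii).

By (ii), $\ln q$ is $\alpha$-Lipschitz, which gives the first part of (iii). Write $p=p(x,y)$. We have $\psi\ge2p(1-p)$, because the right side is the probability that exactly one of two predictions equals $y$. Also $\partial_vp=\mathbf E[I(h(x+\sigma g)=y)\,v\cdot g]/\sigma$, so $\|\nabla p\|\le1/(\sigma\sqrt{2\pi})$. The function $\theta$ varies only where $p\in[\frac12,\frac34]$, and there $\psi\ge\frac38$. Its slope along the segment from $x$ to $x'$ is therefore at most

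$$\frac{4}{\sigma\sqrt{2\pi}}\cdot\frac83\cdot e\,q(x)\le\frac{12\,q(x)}\sigma .$$

For (iv), the difference $\theta-(1-p)$ equals $p$ on $[0,\frac12]$, $2-3p$ on $[\frac12,\frac34]$, and $p-1$ on $[\frac34,1]$. In each case its absolute value is at most $2p(1-p)$. ∎

*Proof of Theorem 2.* The assumptions on $N$ and $n$ give

$$N\alpha^2\Delta^2\le\tfrac1{100},\qquad\frac{Nd\alpha\Delta}{\sqrt{nb}}\le\tfrac1{10}.\tag{3}$$

In particular $\alpha\Delta\le\frac1{10}$. For $(x,y)\sim P_S$, define

$$u_t=Q_tU_tx,\qquad F_t=\mathbf E_x\,q(u_t),\qquad r_t=\mathbf E_{x,y}\,\theta(u_t,y).$$

Then $F_0\le2b$, and $F_t\ge b$ for all $t$.

*Step 1: one move.* Condition on the past before time $t$, and write $u=u_{t-1}$ and $F=F_{t-1}$. The matrix $V=Q_{t-1}U_tU_{t-1}^\top Q_{t-1}^\top$ is orthogonal, with $\|V-I\|\le\Delta$. We have $u_t=e^{\Omega_t}Vu$, so $\|u_t-u\|\le2\Delta$.

Let $\Omega^*=(V-V^\top)/2$, which is skew-symmetric with norm at most $\Delta$. Since $V-I-\Omega^*=-\frac12(V-I)^\top(V-I)$,

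$$\|e^{\Omega_t}V-I-\Omega_t-\Omega^*\|\le\|(e^{\Omega_t}-I)(V-I)\|+\|e^{\Omega_t}-I-\Omega_t\|+\|V-I-\Omega^*\|\le2\Delta^2 .$$

Put $\Gamma=\mathbf E_x[\nabla\psi(u)u^\top]$. Taylor's formula and Lemma 1 give

$$F_t-F\le\langle\Gamma,\Omega_t+\Omega^*\rangle+(2\alpha+2e\alpha^2)\Delta^2F.$$

The matrix $-\Omega^*$ is admissible in step 2 of the algorithm. Therefore $\langle\hat\Gamma_t,\Omega_t+\Omega^*\rangle\le0$, and

$$F_t-F\le2\Delta\|\hat\Gamma_t-\Gamma\|_*+7\alpha^2\Delta^2F.\tag{4}$$

*Step 2: the gradient error.* Let $z=Q_{t-1}\tau_t(x)$, so that $\|z\|\le1$ and $\|z-u\|\le2\Delta$. By Lemma 1(i), $\mathbf E\hat\Gamma_t=\mathbf E_x[\nabla\psi(z)z^\top]$. By parts (ii) and (iii),

$$\|\mathbf E\hat\Gamma_t-\Gamma\|_*\le\mathbf E_x\big[\|\nabla\psi(z)-\nabla\psi(u)\|+\|\nabla\psi(u)\|\,\|z-u\|\big]\le2\Delta(e\alpha^2+\alpha)F\le7\alpha^2\Delta F .$$

The estimator $\hat\Gamma_t$ averages $n$ independent terms, each with mean squared Frobenius norm at most $d\alpha^2\mathbf E_xq(z)\le ed\alpha^2F$. Using $\|\cdot\|_*\le\sqrt d\,\|\cdot\|_F$ and $F\ge b$, we get

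$$\mathbf E\|\hat\Gamma_t-\mathbf E\hat\Gamma_t\|_*\le d\alpha\sqrt{eF/n}\le\frac{2d\alpha F}{\sqrt{nb}} .$$

For $G_w$, the matrix $\hat\Gamma_t-\mathbf E\hat\Gamma_t$ has rank at most one, and each term has squared norm at most $\|\nabla\psi(z)\|^2\le\alpha^2q(z)$. The last bound, and everything that follows, then holds with $d$ replaced by $1$.

Substituting in (4),

$$\mathbf E[F_t\mid\text{past}]\le\Big(1+21\alpha^2\Delta^2+\frac{4d\alpha\Delta}{\sqrt{nb}}\Big)F_{t-1}.$$

By (3), $\mathbf EF_t\le2b\,e^{0.61}\le4b$ for every $t\le N$.

*Step 3: the risk.* Lemma 1(iii) gives $r_t-r_{t-1}\le24(\Delta/\sigma)F_{t-1}$. Summing, $\mathbf Er_t\le r_0+96Kb$. By (iv), $r_0\le R_{P_S}(G)+b$. Finally, $Q_t\tau_t(x)$ is within $\Delta$ of $u_t$, so (iii) and (iv) give

$$R_{P_t}(G\circ Q_t)\le r_t+(12\Delta/\sigma+e)F_t\le r_t+4F_t .$$

Hence $\mathbf E\,R_{P_t}(G\circ Q_t)\le R_{P_S}(G)+17b+96Kb$. ∎

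The majority vote errs only if $p(x,y)\le\frac12$, in which case $\theta=1$. The same proof therefore bounds the risk of the adapted majority vote by the right side of (2).

**From Rotations to Linear Maps.** Letting $Q_t$ range over all invertible matrices would break this proof, because the adapted classifier could become exponentially steep. We whiten each domain instead, as correlation alignment does [14]. Whitened domains differ by rotations, but two difficulties remain. These rotations must be slow even when $A_t$ is badly conditioned. Moreover, the second moments of an arbitrary distribution cannot be estimated to relative accuracy, since rare points may dominate them.

The first difficulty is resolved by a relative perturbation bound of the kind proved by Li [15]. We include a proof of the form we need. For a $d\times r$ matrix $X$ of rank $r$, let $\mathrm{pol}(X)=(XX^\top)^{\dagger/2}X$ be its polar factor, which has orthonormal columns.

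**Lemma 2.** *If $\|M-I\|\le\frac12$ and $\|M'-I\|\le\frac12$, then $\mathrm{pol}(MXM')=U\,\mathrm{pol}(X)$ for an orthogonal $U$ with*

$$\|U-I\|\le6\sqrt d\,\big(\|M-I\|+\|M'-I\|\big).$$

*Proof.* Let $M_s$ and $M'_s$ interpolate linearly from $I$ to $M$ and $M'$, and put $X_s=M_sXM_s'$. Then $\dot X_s=\Theta X_s+X_s\Theta'$, where $\|\Theta\|_F\le2\sqrt d\,\|M-I\|$ and $\|\Theta'\|_F\le2\sqrt d\,\|M'-I\|$.

Write $X_s=OP$ with $O=\mathrm{pol}(X_s)$ and $P$ positive definite. Decompose $\dot O=O\Omega+\Psi$, where $\Omega$ is skew-symmetric and $O^\top\Psi=0$. Projecting $\dot X_s=\dot OP+O\dot P$ off and onto the range of $O$ gives

$$\Psi=(I-OO^\top)\Theta O,\qquad\Omega P+\dot P=Z:=O^\top\Theta OP+P\Theta' .$$

Subtracting the transpose yields $\Omega P+P\Omega=Z-Z^\top$. In a basis where $P=\mathrm{diag}(p_i)$,

$$\Omega_{ij}=\frac{Z_{ij}-Z_{ji}}{p_i+p_j},\qquad\frac{|Z_{ij}|}{p_i+p_j}\le|(O^\top\Theta O)_{ij}|+|\Theta'_{ij}| .$$

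Thus $\|\Omega\|_F\le2(\|\Theta\|_F+\|\Theta'\|_F)$, whatever the $p_i$ are.

The matrix $\Xi=O\Omega O^\top+\Psi O^\top-O\Psi^\top$ is skew-symmetric and satisfies $\dot O=\Xi O$. Its norm is at most $\|\Omega\|+\|\Psi\|\le3(\|\Theta\|_F+\|\Theta'\|_F)$. Solve $\dot U=\Xi U$ with $U(0)=I$, and take $U(1)$. ∎

For the second difficulty we remove outliers, following [16, 17], in a way that gives almost the same answer on every domain. For a finitely supported distribution $\mu$ and a set $\mathcal A\subseteq\mathbb R^d$, put $\Sigma_\mu(\mathcal A)=\mathbf E_\mu[xx^\top I(x\in\mathcal A)]$. Call $\mathcal A$ *$\beta$-tame* for $\mu$ if

$$xx^\top\preceq\beta\,\Sigma_\mu(\mathcal A)\quad\text{for all }x\in\mathcal A .$$

A union of tame sets is tame, so there is a largest one, the *$\beta$-core* $\mathcal C$ of $\mu$. By maximality, $\mathcal C=\{x:xx^\top\preceq\beta\Sigma_\mu(\mathcal C)\}$, a possibly degenerate ellipsoid. Cores increase with $\beta$ and commute with invertible linear maps. To compute a core, delete violating points from the support until none remains; no point of a tame set is ever deleted.

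**Lemma 3** (after [16, 17]). *Under the assumptions of Theorem 3, the $\beta_0$-core of $D_S$ has mass at least $1-\varepsilon$.*

*Proof.* Put $\omega=4^{-\ell d}d^{-d}$ and $\kappa=\omega/(d\beta_0)$. Start with $\mathcal A$ equal to the support of $D_S$, and write $\Sigma=\Sigma_{D_S}(\mathcal A)$. While some $x\in\mathcal A$ has $x^\top(\Sigma+\kappa I)^{-1}x>\beta_0/2$, delete it.

Deleting a point of mass $a$ multiplies $\det(\Sigma+\kappa I)$ by at most $e^{-a\beta_0/2}$. This determinant stays in $[\kappa^d,(1+\kappa)^d]$. The total deleted mass is therefore at most $(2d/\beta_0)\ln(1+1/\kappa)$, which is at most $\varepsilon$ when $c_0$ is large enough.

At the end, $xx^\top\preceq\frac{\beta_0}2(\Sigma+\kappa I)$ on $\mathcal A$. Choose a basis $x_1,\dots,x_r\in\mathcal A$ of its span. The Gram matrix of this basis has determinant at least $4^{-\ell d}$ and eigenvalues at most $d$, so its eigenvalues are at least $\omega$. Every unit vector $v$ of the span then satisfies

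$$\omega\le\sum_i(v\cdot x_i)^2\le\tfrac{d\beta_0}2\,(v^\top\Sigma v+\kappa).$$

Hence $v^\top\Sigma v\ge\kappa$. So $\Sigma+\kappa I\preceq2\Sigma$ on the span, and $\mathcal A$ is $\beta_0$-tame. ∎

Call an empirical distribution $\hat D$ *$\eta$-accurate* if it differs from $D_S$ by at most $\eta$ on every set defined by three quadratic inequalities. These sets have VC dimension $O(d^2)$. By the VC theorem, a sample of size $O((d^2+\ln\frac1\delta)/\eta^2)$ is $\eta$-accurate with probability at least $1-\delta$.

**Lemma 4.** *Let $\hat D$ be $\eta$-accurate with $\eta<1/\beta$. Let $\hat{\mathcal C}$ be its $\beta$-core, and put $\hat\Sigma=\Sigma_{\hat D}(\hat{\mathcal C})$. Define $\beta_\pm$ by $1/\beta_\pm=1/\beta\mp\eta$. Let $\mathcal C_\pm$ be the $\beta_\pm$-cores of $D_S$, and put $s=D_S(\mathcal C_+\setminus\mathcal C_-)$ and $\zeta=(s+\eta)\beta$. Then*

$$\mathcal C_-\subseteq\hat{\mathcal C}\subseteq\mathcal C_+,\qquad(1-\zeta)\hat\Sigma\preceq\Sigma_{D_S}(\mathcal C_-)\preceq(1+\zeta)\hat\Sigma .$$

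*Proof.* An ellipsoid $\mathcal A=\{x:xx^\top\preceq M\}$ is defined by two quadratic inequalities, one of which forces $x$ into the range of $M$. For every $v$,

$$v^\top\Sigma_\mu(\mathcal A)v=\int_0^{v^\top Mv}\mu\big(\mathcal A\cap\{(v\cdot x)^2>a\}\big)\,da .$$

Accuracy therefore gives

$$-\eta M\preceq\Sigma_{\hat D}(\mathcal A)-\Sigma_{D_S}(\mathcal A)\preceq\eta M.\tag{5}$$

Take $\mathcal A=\mathcal C_-$ and $M=\beta_-\Sigma_{D_S}(\mathcal C_-)$. Then $\Sigma_{\hat D}(\mathcal C_-)\succeq M/\beta$, so $\mathcal C_-$ is $\beta$-tame for $\hat D$ and lies in $\hat{\mathcal C}$. Next take $\mathcal A=\hat{\mathcal C}$ and $M=\beta\hat\Sigma$. Then $\Sigma_{D_S}(\hat{\mathcal C})\succeq M/\beta_+$, so $\hat{\mathcal C}\subseteq\mathcal C_+$.

The set $\hat{\mathcal C}\setminus\mathcal C_-$ has $D_S$-mass at most $s$, so $0\preceq\Sigma_{D_S}(\hat{\mathcal C})-\Sigma_{D_S}(\mathcal C_-)\preceq s\beta\hat\Sigma$. Combine this with (5) for $\hat{\mathcal C}$. ∎

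A random choice of $\beta$ makes the shell $\mathcal C_+\setminus\mathcal C_-$ light. Random thresholds serve the same purpose in replicable learning [18].

*Proof of Theorem 3.* Set

$$n=\Big\lceil\frac{d^2N}{b\varepsilon}\Big\rceil,\qquad J=\Big\lceil\frac{4nN}{\varepsilon^2}+\frac{300\beta_0}{\varepsilon\Delta}\Big\rceil,\qquad\eta=\frac1{4\beta_0J}.$$

*The algorithm.* Draw $j$ uniformly from $\{1,\dots,J\}$, and define $\beta$ by $1/\beta=1/(2\beta_0)+(2j-1)\eta$. Then $\beta_0\le\beta_-\le\beta\le2\beta_0$.

At each time $t\ge0$, draw a calibration sample of size $O((d^2+\ln\frac{N+1}\varepsilon)/\eta^2)$. Compute its $\beta$-core and the empirical second-moment matrix $\Sigma_t$ of that core, and put $W_t=(\beta\Sigma_t)^{\dagger/2}$. For $t\ge1$, draw $4n$ further points, keep the first $n$ that lie in this core, and multiply them by $W_t$. If there are too few, stop and output arbitrary classifiers.

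Feed these points to the algorithm of Theorem 2, with

$$\Delta'=7\sqrt d\,\Delta,\qquad\sigma'=\sigma/\sqrt{2\beta_0},\qquad\tilde G(z)=G(Hz),\quad\text{where }H=(\beta\Sigma_0)^{1/2}.$$

Output $G_t=\tilde G\circ Q_tW_t$.

The classifier $\tilde G$ is $\sigma'$-smoothed. Indeed $\|H\|^2\le2\beta_0$, so $\sigma g$ has the law of $\sigma'Hg+g''$ for an independent $g''\sim\mathcal N(0,\sigma^2I-\sigma'^2H^2)$. We treat $z\mapsto h(Hz+g'')$ as the random hypothesis.

*Calibration.* The $J$ possible shells are disjoint, so $\mathbf Es\le1/J$. By Markov's inequality, $s\le1/(\varepsilon J)$ except with probability $\varepsilon$. Pulled back by $A_t^{-1}$, each calibration sample is a sample from $D_S$. All these samples are $\eta$-accurate except with probability $\varepsilon$. Fix $\beta$ and calibration samples for which both events hold. Then $\zeta\le3\beta_0/(\varepsilon J)\le\Delta/100$. The condition on $N$ also gives $\Delta\le\frac12$.

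Since cores commute with linear maps, the core computed at time $t$ is $A_t\hat{\mathcal C}_t$, and $\Sigma_t=A_t\hat\Sigma_tA_t^\top$, where $\hat{\mathcal C}_t$ and $\hat\Sigma_t$ satisfy Lemma 4. Write $\Sigma_{D_S}(\mathcal C_-)=BB^\top$ with $B$ of full column rank. Lemma 4 gives $\hat\Sigma_t=BC_tB^\top$ for a positive definite $C_t$ with $\|C_t^{\pm1/2}-I\|\le\zeta$.

*The whitened path is rigid.* Each $x\in\mathcal C_-$ can be written $x=\sqrt\beta\,Bv$ with $\|v\|\le1$. Put $X_t=A_tBC_t^{1/2}$, so that $\Sigma_t=X_tX_t^\top$. The whitened position of $x$ is

$$z_t(x):=W_tA_tx=\mathrm{pol}(X_t)\,C_t^{-1/2}v .$$

It lies in the unit ball because $x\in\hat{\mathcal C}_t$, and $Hz_0(x)=x$. Moreover,

$$X_t=(A_tA_{t-1}^{-1})\,X_{t-1}\,(C_{t-1}^{-1/2}C_t^{1/2}),$$

and the two outer factors are within $\Delta$ and $3\zeta\le\Delta/6$ of the identity. Lemma 2 therefore provides orthogonal matrices $U_t$, with $U_0=I$, such that $\mathrm{pol}(X_t)=U_t\,\mathrm{pol}(X_0)$ and $\|U_t-U_{t-1}\|\le\Delta'$. Finally,

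$$\|z_t(x)-U_tz_0(x)\|\le\|C_t^{-1/2}-C_0^{-1/2}\|\le2\zeta\le\Delta' .$$

So the laws of $(z_t(x),y)$, conditioned on $x\in\mathcal C_-$, form a rigid path with $N\Delta'/\sigma'\le K'$. By Lemma 3, $D_S(\mathcal C_-)\ge1-\varepsilon\ge\frac12$. The disagreement of $\tilde G$ on the source of this path is thus at most $2b$.

*Conclusion.* Consider an ideal run that, at each time, uses the first $n$ points of an unlimited sample that fall in $A_t\mathcal C_-$. Theorem 2 applies to it with $2b$ in place of $b$. Counting every point outside $A_t\mathcal C_-$ as an error, its expected risk on $P_t$ is at most

$$R_{P_S}(G)+200(1+K')b+\varepsilon .$$

The actual run coincides with the ideal one unless one of two events occurs. Some point may come from the shell, which has probability at most $4nNs\le\varepsilon$. Or some batch of $4n$ points may contain fewer than $n$ points of $A_t\mathcal C_-$, which has probability at most $Ne^{-n/2}\le\varepsilon$ by Hoeffding's inequality. Adding these and the two calibration failure probabilities proves the theorem. ∎

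**Tightness of the Bound.** The uniform distribution on a circle hides rotations, but gives a lower bound only for paths of bounded length. For longer paths we wind the circle many times inside a torus, keeping its strands well separated.

*Proof of Theorem 4.* Let $k=\lceil\log_2(8\sigma/b)\rceil$. Then $2^k<16\sigma/b$ and $3\le k\le\frac32\Lambda$. Put $a_k=1/\sqrt2$, and $a_j=1/\sqrt{2k}$ for $0\le j<k$. The source draws $\varphi$ uniformly modulo $2\pi$ and outputs

$$x(\varphi)=\big(a_je^{\mathrm i2^j\varphi}\big)_{j=0}^k\in\mathbb C^{k+1},\qquad y=\mathrm{sgn}(\sin\varphi).$$

These inputs have unit norm.

Define a hypothesis $h$ as follows. Given $z\in\mathbb C^{k+1}$, let $\hat\varphi_0=\arg z_0$. For $j\ge1$, let $\hat\varphi_j$ be the solution of $2^j\varphi\equiv\arg z_j\pmod{2\pi}$ nearest to $\hat\varphi_{j-1}$. Put $h(z)=\mathrm{sgn}(\sin\hat\varphi_k)$, and let $G$ be its $\sigma$-smoothing.

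Let $z=x(\varphi)+\sigma g$. The event that $\sigma|g_j|\le a_j/2$ for all $j$ fails with probability at most

$$(k+1)\,e^{-1/(16k\sigma^2)}\le(k+1)\,e^{-10\Lambda}\le b/4 .$$

On this event, $\arg z_j=2^j\varphi+e_j$ with $|e_j|\le\arcsin(\sigma|g_j|/a_j)\le\pi/6$. By induction, $\hat\varphi_j=\varphi+2^{-j}e_j$. Indeed, this solution is within $2^{-j}\pi/2$ of $\hat\varphi_{j-1}$, while consecutive solutions are $2^{1-j}\pi$ apart.

An error then requires $\varphi$ to be within $2^{-k}\pi\sigma|g_k|/\sqrt2$ of $\{0,\pi\}$. Since $\varphi$ is uniform and independent of $g$, this has probability at most $\sqrt2\,\sigma2^{-k}\,\mathbf E|g_k|\le2\sigma2^{-k}\le b/4$. Hence $R_{P_S}(G)\le b/2$ and $\mathrm{dis}_S(G)\le b$.

Put $a=\min\{\pi,L2^{-k}\}$. The first path is constant. The second is $U_t=\mathrm{diag}(e^{\mathrm i2^jat/N})_{j=0}^k$, whose steps have norm at most $2^ka/N\le L/N$. It sends $x(\varphi)$ to $x(\varphi+at/N)$, so all marginals on both paths equal $D_S$. The learner's output therefore has the same law on the two paths. The target labels are $\mathrm{sgn}\sin\varphi$ and $\mathrm{sgn}\sin(\varphi-a)$, which differ on a set of mass $a/\pi$. One of the two expected risks is thus at least $a/(2\pi)\ge\frac12\min\{1,Kb/(16\pi)\}$. ∎

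Two limitations remain. We have not optimized the polynomial sample sizes. We also need steps of order $\sigma^2/(L\Lambda)$ along rigid paths, finer than the margin-sized steps of [3]. We do not know whether a rotation made of margin-sized steps can be followed in polynomial time.
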